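# Amplitude Thresholds for the String Stability of a Bidirectional Cruise Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis, Theodosis and Papageorgiou proved that a nonlinear bidirectional cruise controller is $L^2$ string stable, with a linear gain, when the amplitude of the leader's input is below a constant that they describe as conservative. We raise this constant by a factor of at least five, to an explicit value $\Lambda^*$, and show that in general it cannot be raised further. Suppose, for instance, that the desired speed is at least half the speed limit, and that the saturation function is odd and keeps the reference speeds away from that limit. We construct an admissible potential, with a staircase-shaped force, for which the worst root-mean-square response in a string of $n$ vehicles is bounded at amplitudes smaller than $\Lambda^*$ and is at least of order $\sqrt n/\ln n$ at every larger amplitude. For every admissible controller this response is $O(\sqrt n)$.

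## 1. Introduction

A long chain of stable subsystems can respond very strongly to a modest input. String stability excludes this behavior by asking for gains that do not depend on the number of subsystems (see [9], [12] and the survey [3]). For linear strings the size of the input plays no role. For nonlinear strings it can be decisive.

Karafyllis, Theodosis and Papageorgiou [7] gave trajectory-based and Lyapunov-based criteria for bidirectional strings and applied the latter to the cruise controller of [6]. This controller is determined by a repulsive potential $\Phi$, a saturation function $b$, a rate $\mu$ and a desired speed $v^*\in(0,v_{\max})$. The estimate in [6] allowed inputs whose size depends on the length of the string and on the initial condition. Proposition 6 in [7] gives a linear $L^2$ gain for all inputs of amplitude at most $2|b(-\infty)|/(5v_{\max})$, whatever the potential. To our knowledge, this is the best available estimate. Its authors note that larger inputs can be allowed, which raises the question of whether any restriction is needed.

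Known results do not settle this question. The impossibility theorems in [2], [11] concern controllers that use only relative measurements, whereas here each vehicle knows its own speed. With that information, the predecessor-following controller of [13] is string stable for all leader speeds between zero and the speed limit.

We show that a restriction is needed, and that the relevant number is
$$\Lambda^*=\frac{|b(-\infty)|}{\sqrt{v^*(v_{\max}-v^*)}}.$$

* For every admissible controller, the conclusion of Proposition 6 in [7] holds at all amplitudes below $\Lambda^*$, and the Lyapunov criteria of [7] cannot be satisfied above $\Lambda^*$ (Theorem 2).
* If $b$ keeps the reference speeds away from $0$ and $v_{\max}$ and $-\Phi'$ is a suitable smooth staircase, then the conclusion itself fails above an explicit amplitude (Theorem 3). This amplitude equals $\Lambda^*$ when, for example, $b$ is also odd and $v^*\ge v_{\max}/2$ (Corollary 1).
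* The response can then grow at least like $\sqrt n/\ln n$. This is optimal up to the logarithm (Theorem 1).

The mechanism is the following. Above $\Lambda^*$ the leader can compress the string until the repulsive forces at its front are of order $n$. The first follower then moves almost freely across one step of the staircase and rebounds at its ends, which act as walls moved by the leader. This is a form of Fermi acceleration ([4], [14]). The speed constraints play the role of the speed of light, and the idea that rebounds can then multiply the energy comes from the relativistic models of Pustyl'nikov [10] and of Deryabin and Pustyl'nikov [1]. In our setting the rebounds are dissipative, and the other $n-1$ vehicles must be kept under control for all time.

Section 2 describes the string. Sections 3 and 4 state the upper and lower estimates, and Section 5 applies them to specific controllers. The proofs are collected in Section 6, and Section 7 lists the cases that remain open.

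**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$, $x_+=\max(x,0)$, and $\|y\|_{[0,t],p}$ is the norm of $y$ in $L^p(0,t)$. Inputs are measurable and locally bounded.
* The lower density of a measurable set $E\subseteq\mathbb R_+$ is $\liminf_{t\to\infty}t^{-1}\operatorname{meas}(E\cap[0,t])$.
* For $v\in(0,1)$ we write $q(v)=\sqrt{v(1-v)}$ and $\omega(v)=v/(1-v)$.
* The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line.

## 2. The String of Vehicles and Its Gain

We take $v_{\max}=1$. To achieve this, divide lengths and speeds by $v_{\max}$, and replace $\Phi(s)$ and $b(x)$ by $v_{\max}^{-2}\Phi(v_{\max}s)$ and $v_{\max}^{-1}b(v_{\max}x)$. The input and the outputs are unchanged.

Let $0<L<\lambda$, $\mu>0$ and $v^*\in(0,1)$. We assume throughout that $\Phi$ and $b$ are *admissible*, meaning that they satisfy the assumptions of [7]:

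* $\Phi\in C^3((L,+\infty);\mathbb R_+)$ tends to $+\infty$ at $L$, vanishes on $[\lambda,+\infty)$, and satisfies $\Phi'<0<\Phi''$ on $(L,\lambda)$.
* $b\in C^2(\mathbb R;(v^*-1,v^*))$ satisfies $b(0)=0$ and $b'>0$.

We call $P=-\Phi'$ the force and $F=v^*-b$ the reference speed. The force decreases strictly from $+\infty$ to $0$ on $(L,\lambda]$. We set $f_-=F(+\infty)$ and $f_+=F(-\infty)$, so that $0\le f_-<v^*<f_+\le1$ and
$$\Lambda^*=(f_+-v^*)/q(v^*).$$
For $v,f\in(0,1)$ define
$$\psi(v,f)=\frac{v-f}{q(v)}=(1-f)\rho-\frac f\rho,\qquad \rho=\sqrt{\omega(v)}. \tag{2.1}$$
The map $\psi(\cdot,f)$ is an increasing bijection from $(0,1)$ onto $\mathbb R$. Its inverse $\nu(\cdot,f)$ is smooth and increasing in both arguments.

Let $s_i>L$ be the spacings and $v_i$ the speeds, with $v_0$ the speed of the leader. Put $P_i=P(s_i)$, $P_0=P_{n+1}=0$ and $\Delta_i=P_i-P_{i+1}$. The closed-loop system (5.11)–(5.17) of [7] reads
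$$\begin{aligned}\dot s_i&=v_{i-1}-v_i,\qquad \dot y_i=-\mu y_i-\Delta_i\,q(v_i), && i=1,\dots,n,\\ v_i&=\nu(y_i,F(\Delta_i)), && i=0,\dots,n.\end{aligned}\tag{2.2}$$
The input is $y_0$, the outputs are $y_1,\dots,y_n$, and the initial state is denoted by $\xi$. Any prescribed leader speed $v_0$ is produced by the input $y_0=\psi(v_0,F(-P_1))$.

**Definition 1 (Linear gain and worst response):** *Let $p\in[1,+\infty)$ and $\Lambda>0$. The string (2.2) has a linear $L^p$ gain at amplitude $\Lambda$ if there are a constant $K$, independent of $n$, and finite functions $Q_n$ such that*
$$\|y_i\|_{[0,t],p}\le K\|y_0\|_{[0,t],p}+Q_n(\xi)$$
*for all $n,i,t,\xi$ and all inputs with $|y_0|\le\Lambda$. The worst response $A_n(\Lambda)$ is the supremum of $\limsup_{t\to\infty}t^{-1/2}\|y_i\|_{[0,t],2}$ over $i=1,\dots,n$, all $\xi$ and the same inputs.*

**Remarks on Definition 1: (a)** Proposition 6 in [7] gives a linear $L^2$ gain, and its proof yields the amplitude $\frac25(f_+-v^*)$. Since $q\le1/2$, this is at most $\Lambda^*/5$.

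**(b)** A linear $L^2$ gain implies $A_n(\Lambda)\le K\Lambda$ for all $n$.

The meaning of $\Lambda^*$ can be seen from the compressed steady states. For $d>0$, let $\bar v$ be the root in $(0,1)$ of $v+dv(1-v)/\mu=F(d)$. Then $0<v^*-\bar v\le Cd$ for $d\le1$. When $v_0\equiv\bar v$, system (2.2) has the steady state
$$P(\bar s_i)=\bar P_i=(n+1-i)d,\qquad y_i=\bar y=-d\,q(\bar v)/\mu,\qquad v_i=\bar v. \tag{2.3}$$
The corresponding input satisfies
$$|y_0|=|\psi(\bar v,F(-nd))|\le (f_+-\bar v)/q(\bar v). \tag{2.4}$$
The right-hand side does not depend on $n$ and tends to $\Lambda^*$ as $d\to0$. Thus any amplitude above $\Lambda^*$ can sustain forces of order $n$.

## 3. Upper Estimates

The first result holds at every amplitude.

**Theorem 1 (Estimates for large inputs):** *System (2.2) is forward complete. Moreover:*

**(a)** *For every $\Lambda>0$ there is $C$ such that $A_n(\Lambda)\le C\sqrt n$ for all $n$.*

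**(b)** *If $xF(x)\le\Gamma$ and $x(1-F(-x))\le\Gamma$ for some $\Gamma$ and all $x\ge0$, then $y_i^2(t)\le e^{-2\mu t}y_i^2(0)+\Gamma/\mu$ for $i=1,\dots,n$ and every input.*

The second result determines how far the Lyapunov method of [7] reaches. As in that paper, we use the energy $W=\sum_{i=1}^n\left(\frac12y_i^2+\Phi(s_i)\right)$.

**Theorem 2 (Exact range of the Lyapunov estimate):**

**(a)** *If $0<\Lambda<\Lambda^*$, there is $K$, independent of $n$ and $\Phi$, such that every input with $y_0\ge-\Lambda$ gives*
$$\sum_{i=1}^n\|y_i\|^2_{[0,t],2}\le K^2\|y_0\|^2_{[0,t],2}+\mu^{-1}W(\xi),\qquad t\ge0. \tag{3.1}$$
*The same holds for $\Lambda=\Lambda^*$ if $f_+<1$ and $x(f_+-F(-x))$ is bounded on $\mathbb R_+$.*

**(b)** *If $\Lambda>\Lambda^*$ and $p\in[1,+\infty)$, no estimate*
$$\sum_{i=1}^n\|y_i\|^p_{[0,t],p}\le K^p\|y_0\|^p_{[0,t],p}+Q_n(\xi) \tag{3.2}$$
*with $K$ independent of $n$ holds for all $t$, all $\xi$ and all inputs with $|y_0|\le\Lambda$.*

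The hypotheses of Theorems 4 and 5 in [7] imply (3.2); see (6.24) and (6.31) there. Hence no choice of storage function satisfies them above $\Lambda^*$.

Part (b) does not disprove string stability. In (2.3) each output is bounded independently of $n$, and only their sum grows. A counterexample must concentrate the dissipation in a few vehicles.

## 4. Lower Estimates

**Definition 2 (Staircase potential):** *An admissible $\Phi$ is a staircase potential with ratio $R>1$ if there are intervals $I_m=[\alpha_m,\alpha_m+w_m]\subset(L,\lambda)$, defined for all large integers $m$, such that*

**(i)** *$|P(s)-R^m|\le R^{-4m}$ for $s\in I_m$,*

**(ii)** *the gap between $I_{m+1}$ and $I_m$ has length at most $R^{-2m}$,*

**(iii)** *$R^mw_m\to+\infty$, and $w_{m+1}/w_m$ stays between two positive constants.*

Since $P$ is decreasing, $I_{m+1}$ lies to the left of $I_m$, and $w_m\to0$.

When $0<f_-$ and $f_+<1$, we define
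$$u^\#=\min\left\{v^*,\ \frac{f_-+f_+}2,\ \omega^{-1}\Big(\sqrt{\omega(f_-)\omega(f_+)}\Big)\right\},\qquad \Lambda^\#=-\psi(u^\#,f_+)\ge\Lambda^*. \tag{4.1}$$
Our main result is the following.

**Theorem 3 (Unbounded response of the first follower):** *Suppose that $0<f_-$, $f_+<1$, $\Lambda>\Lambda^\#$, and that $\Phi$ is a staircase potential. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every initial state, some input with $|y_0|\le\Lambda$ makes each of the two sets*
$$\Big\{t\ge0:\ \pm y_1(t)\ge c\sqrt{n\,w_{\lfloor\log_Rn\rfloor}}\Big\}$$
*have lower density at least $c$. Consequently, $A_n(\Lambda)\to+\infty$, and (2.2) has no linear $L^p$ gain at amplitude $\Lambda$ for any $p\in[1,+\infty)$.*

Staircase potentials can be obtained by rounding the force of a given potential down to a power of $R$ and smoothing the result.

**Proposition 1:** *Let $\Phi_0$ be admissible, let $R>1$, and define $\sigma_m$ by $-\Phi_0'(\sigma_m)=R^m$. Suppose that the sequence $\sigma_m-\sigma_{m+1}$ has the properties in (iii). Then there is a staircase potential $\Phi$ with $w_m=\sigma_m-\sigma_{m+1}-R^{-2m}$ and $R^{-1}\le\Phi'/\Phi_0'\le R$ on $(L,\lambda)$. It can be chosen equal to $\Phi_0$ outside any given neighborhood of $L$.*

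For a class of saturation functions, the upper and lower estimates meet.

**Corollary 1 (Exact threshold):** *Suppose that*
$$0<f_-,\qquad f_+<1,\qquad f_-+f_+\ge2v^*,\qquad \omega(f_-)\omega(f_+)\ge\omega(v^*)^2. \tag{4.2}$$
*This holds, in particular, if $v^*\ge1/2$, $b$ is odd and $\sup b<1-v^*$. Then, for every staircase potential, (2.2) has a linear $L^2$ gain at every amplitude $\Lambda<\Lambda^*$ and at no amplitude $\Lambda>\Lambda^*$. Moreover, there is a staircase potential such that for each $\Lambda>\Lambda^*$,*
$$c\,\frac{\sqrt n}{\ln n}\le A_n(\Lambda)\le C\sqrt n\qquad\text{for all large } n. \tag{4.3}$$

**Remarks on Theorem 3: (a)** For $p<+\infty$ the conclusion concerns linear gains, which are the gains provided by all the theorems in [7]. Since the string may start from the equilibrium $s_i=\lambda$, $y_i=0$, the theorem also excludes $L^\infty$ string stability with any gain function, provided that the initial-condition term vanishes at this equilibrium.

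**(b)** Some assumption on $b$ is necessary. For example, $F(x)=v^*/(v^*+(1-v^*)e^x)$ satisfies the condition of Theorem 1(b). Its worst response is bounded in $n$ for every potential and every amplitude.

**(c)** The leader's speed in the proof takes four values and switches on a time scale that tends to zero as $n$ grows. Such inputs are allowed in [7], where the leader's acceleration is unconstrained.

## 5. Application to Specific Controllers

**Example 1:** Consider the inverse-power barrier $\Phi_0(s)=(\lambda-s)_+^4/(s-L)^\beta$ with $\beta>0$. Here $\sigma_m-L$ is asymptotic to a multiple of $R^{-m/(\beta+1)}$, so Proposition 1 applies for every $R>1$. Under (4.2), the resulting potential satisfies
$$A_n(\Lambda)\ge c\,n^{\beta/(2\beta+2)}\qquad\text{for }\Lambda>\Lambda^*\text{ and large } n.$$
Polynomial growth therefore occurs after an arbitrarily small relative change of the force, confined to an arbitrarily small neighborhood of the safety distance. ◁

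**Example 2:** In the original units, let $v_{\max}=35$, $v^*=30$ and $b(x)=\tanh x$. The amplitude certified in [7] is $2/175\approx0.0114$. By Theorem 2(a) and Corollary 1, a linear $L^2$ gain exists for all admissible potentials if and only if
$$\Lambda\le1/\sqrt{150}\approx0.0816.$$
For $\Lambda=0.09$ and a staircase potential, the construction in Section 6 can be carried out with the leader's speed always between $29.9$ and $31.9$. By (2.1), large values of $|y_1|$ correspond to speeds near the ends of the permitted range. In a long string, the first follower thus alternates forever between speeds close to $0$ and speeds close to $35$. ◁

## 6. Proofs

All the estimates use the following comparison between two reference speeds.

**Lemma 1:** *Let $u,f\in(0,1)$, let $h_{u,f}(y)=\psi(\nu(y,f),u)$, and let $\Theta$ be the closed interval with endpoints $u/f$ and $(1-u)/(1-f)$. Then $h_{u,f}$ vanishes at $\psi(u,f)$ and its difference quotients lie in $\Theta$. If $v=\nu(y,g)$ with $g\in(0,1)$, then*
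$$v-u=q(v)h_{u,f}(y)+\theta\,(g-f)\qquad\text{for some }\theta\in\Theta. \tag{6.1}$$

**Proof:** By (2.1), $\psi(v,f)-\psi(\tilde v,f)=(\rho-\tilde\rho)\big(1-f+f/(\rho\tilde\rho)\big)$. Comparing this with the same formula for $u$ gives
$$\psi(v,u)-\psi(\tilde v,u)=\theta\big(\psi(v,f)-\psi(\tilde v,f)\big),\qquad\theta\in\Theta .$$
This proves the claim on difference quotients, and the location of the zero is immediate. For (6.1), take $\tilde v=\nu(y,f)$, observe that $\psi(v,f)-y=(g-f)/q(v)$, and multiply by $q(v)$. ◁

**Proof of Theorem 1:** For any constant $u$, summation by parts gives
$$\frac d{dt}\sum_{i=1}^n\Phi(s_i)=P_1(u-v_0)+\sum_{i=1}^n\Delta_i(v_i-u). \tag{6.2}$$
Suppose that $y_0\ge-\Lambda$, and take $u=\nu(-\Lambda,v^*)$. Since $F(-P_1)\ge v^*$, we have $v_0\ge u$. Put $h=h_{u,v^*}$ and
$$W_u=\sum_{i=1}^n\Big(\Phi(s_i)+\int_{-\Lambda}^{y_i}h\Big).$$
By Lemma 1, $\int_{-\Lambda}^yh\ge c(y+\Lambda)^2$ and $yh(y)\ge cy^2-C$. Equations (2.2), (6.1) and (6.2) give, with $\theta_i>0$,
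$$\dot W_u=P_1(u-v_0)-\sum_{i=1}^n\theta_i\Delta_ib(\Delta_i)-\mu\sum_{i=1}^n y_ih(y_i)\le Cn-c\sum_{i=1}^n y_i^2 .$$
Together with $|\dot s_i|<1$, this keeps the state in a compact subset of the state space on bounded time intervals. Forward completeness follows, also when $v_0$ is prescribed and bounded away from zero. Integrating the inequality proves (a).

For (b), note that $y_i\dot y_i=-\mu y_i^2+\Delta_i(F(\Delta_i)-v_i)$. Since $0<v_i<1$, the last term is at most $\Gamma$. ◁

**Proof of Theorem 2:** The proof of (a) refines the estimate of the boundary term in [7]. Taking $u=v^*$ in (6.2) gives
$$\dot W=P_1(v^*-v_0)-\sum_{i=1}^n\Delta_ib(\Delta_i)-\mu\sum_{i=1}^n y_i^2 .$$
It suffices to show that $P_1(v^*-v_0)\le\mu K^2y_0^2$ when $v_0<v^*$. In that case
$$y_0<\psi(v^*,F(-P_1))=b(-P_1)/q(v^*)\le0,\qquad v^*-v_0\le F(-P_1)-v_0\le|y_0|/2. \tag{6.3}$$

Let $\Lambda<\Lambda^*$. Define $X>0$ by $b(-X)=-\Lambda q(v^*)$, and let $\eta=\min_{[-X,0]}b'$. By (6.3), $P_1\le X$ and $\eta P_1\le|b(-P_1)|\le|y_0|/2$. Thus (3.1) holds with $K^2=1/(4\mu\eta)$.

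Let $\Lambda=\Lambda^*$, under the additional assumptions. If $P_1\le1$, the same argument works with $X=1$. If $P_1>1$, then (6.3) bounds $|y_0|$ away from zero. Moreover, $h_{v^*,f_+}(y_0)\ge0$, so (6.1) gives
$$P_1(v^*-v_0)\le CP_1\big(f_+-F(-P_1)\big)\le C.$$
This proves (a).

For (b), fix $d$ so small that the right-hand side of (2.4) is at most $\Lambda$. Applying (3.2) to (2.3) and letting $t\to\infty$ would give $n|\bar y|^p\le K^p\Lambda^p$ for all $n$, which is impossible. ◁

Theorem 3 requires two more lemmas. The first controls the rear of the string. It uses storage functions shifted to the steady state (2.3), a standard device in passivity theory (see [5]). Put
$$H(y)=\int_{\bar y}^yh_{\bar v,F(d)},\qquad B_i(s)=\int_{\bar s_i}^s(\bar P_i-P),\qquad U=\sum_{i=2}^nH(y_i)+\sum_{i=3}^nB_i(s_i).$$
These functions are nonnegative and vanish at (2.3).

**Lemma 2:** *There are $d_0,c,C>0$ such that the following hold for all $d\in(0,d_0]$ and $n\ge3$.*

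**(a)** *If $v_0\equiv\bar v$, every solution converges to (2.3).*

**(b)** *Let $0<\delta\le cd$. If $U(t_0)\le n^2\delta$ and $|P_2-\bar P_2|\le\delta$ on $[t_0,t_1)$, then $\int_J|v_2-\bar v|\,dt\le Cn\sqrt\delta$ for every interval $J\subseteq[t_0,t_1)$ of length at most one.*

**Proof:** Write $e_i=y_i-\bar y$, $b_i=b(\Delta_i)-b(d)$ and $D_i=\mu e_i^2+(\Delta_i-d)b_i\ge0$. For small $d$, Lemma 1 gives
$$H'(y_i)=\theta e_i,\qquad v_i-\bar v=q(v_i)H'(y_i)-\theta'b_i,\qquad \theta,\theta'\in[1/2,2].$$
Since $b$ is bounded and $C^1$, we have $|b_i|\le C|\Delta_i-d|$. Hence $(v_i-\bar v)^2\le CD_i$. Using $\mu\bar y=-dq(\bar v)$, we compute
$$\frac d{dt}H(y_i)+(\Delta_i-d)(v_i-\bar v)=-\theta\mu e_i^2-\theta'(\Delta_i-d)b_i-\theta d\,e_i\big(q(v_i)-q(\bar v)\big).$$
The last term is at most $CdD_i$, because $|q(v_i)-q(\bar v)|\le|v_i-\bar v|/q(\bar v)$. For small $d_0$, therefore,
$$\frac d{dt}H(y_i)+(\Delta_i-d)(v_i-\bar v)\le-\tfrac14D_i. \tag{6.4}$$

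(a) The function $E=\sum_{i=1}^n\big(H(y_i)+B_i(s_i)\big)$ has compact sublevel sets in the state space. Summation by parts and (6.4) give $\dot E\le-\frac14\sum_{i=1}^n D_i$, which is negative except at (2.3). Convergence follows by Lyapunov's direct method (see [8]).

(b) Put $D=\sum_{i=2}^nD_i$. In the same way,
$$\dot U\le-\tfrac14D-(P_2-\bar P_2)(v_2-\bar v)\le-\tfrac18D+C_1\delta^2. \tag{6.5}$$
Consider a time at which $D\le8C_1\delta^2$. The product $(\Delta_i-d)b_i$ is at least a constant times $\min(|\Delta_i-d|,|\Delta_i-d|^2)$. Hence $|e_i|,|\Delta_i-d|\le C_2\delta$ for $i\ge2$. If $\delta<d/C_2$, it follows that
$$|P_i-\bar P_i|\le C_2(n+1-i)\delta<\bar P_i .$$
Thus $s_i<\lambda$, and so $B_i(s_i)\le(\lambda-L)|P_i-\bar P_i|$. Consequently $U\le C_3n^2\delta$ at such a time, for some $C_3\ge1$.

By (6.5), $\dot U<0$ whenever $U>C_3n^2\delta$. Therefore $U\le C_3n^2\delta$ on $[t_0,t_1)$. Integrating (6.5) gives $\int_JD\le Cn^2\delta$, and the Cauchy–Schwarz inequality yields (b). ◁

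The next lemma describes ideal rebounds. Let $Y=\psi(u,f)$. For $a\ne Y$, let $T_{u,f}(a)$ be the unique point on the other side of $Y$ such that
$$\int_a^{T_{u,f}(a)}h_{u,f}=0,$$
and set $T_{u,f}(Y)=Y$. By Lemma 1, $|T_{u,f}(a)-Y|$ is comparable to $|a-Y|$. Since $T_{u,f}'(a)=h_{u,f}(a)/h_{u,f}(T_{u,f}(a))$ for $a\neq Y$, the map $T_{u,f}$ is globally Lipschitz.

**Lemma 3:** *Suppose that $0<f_-$ and $f_+<1$. Let $u_-\in(f_-,u^\#)$, and define $u_+>f_+$ by $\omega(u_+)\omega(u_-)=\omega(f_+)^2$. Put*
$$\Pi=T_{u_-,f_-}\circ T_{u_+,f_+},\qquad \Pi_0=T_{v^*,f_-}\circ T_{v^*,f_+}.$$
*Then*
$$\psi(u_+,f_+)=-\psi(u_-,f_+)>\psi(u_-,f_-)>0. \tag{6.6}$$
*There is $\kappa>0$ such that $\Pi(a)\le a-\kappa(1+|a|)$ for all $a\le0$. Moreover, $\Pi_0(a)/a$ tends to a limit $r\in(0,1)$ as $a\to-\infty$.*

**Proof:** The equality in (6.6) follows from (2.1), and the inequalities follow from $f_-<u_-<(f_-+f_+)/2$. By (4.1), the numbers $k_\pm=\omega(u_\pm)/\omega(f_\pm)$ satisfy $k_+>k_->1$.

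Solving (2.1) for $\rho$ gives
$$h_{u,f}(y)=\frac{1-u}{1-f}\,\frac{S+y}2-\frac uf\,\frac{S-y}2,\qquad S=\sqrt{y^2+4f(1-f)}. \tag{6.7}$$
Let $k=\omega(u)/\omega(f)$. The slopes of (6.7) at infinity show that $T_{u,f}(a)^2/a^2$ tends to $k$ as $a\to-\infty$ and to $1/k$ as $a\to+\infty$. Hence, as $a\to-\infty$,
$$\Pi(a)/a\to\sqrt{k_+/k_-}>1,\qquad \Pi_0(a)/a\to\sqrt{\omega(f_-)/\omega(f_+)}<1 .$$
By continuity, it remains to prove that $\Pi(a)<a$ for every $a\le0$.

When $k>1$, the function (6.7) is a positive multiple of $y-\frac{k-1}{k+1}S$. In terms of its zero $Y>0$, it is therefore a positive multiple of
$$g(y)=\frac{y-\sqrt{(1-\gamma)y^2+\gamma Y^2}}{\gamma},\qquad\gamma=\frac{4k}{(k+1)^2}\in(0,1).$$
This expression is strictly decreasing in $Y$. It is nondecreasing in $\gamma$, because its numerator is convex in $\gamma$ and nonpositive at $\gamma=0$.

Let $g_\pm$ correspond to $(u_\pm,f_\pm)$. We have $\gamma_->\gamma_+$ and, by (6.6), $0<Y_-<Y_+$. Thus $g_->g_+$ on $\mathbb R$. For $a\le0$ and $a'=T_{u_+,f_+}(a)>Y_+$, we obtain
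$$\int_a^{a'}g_->\int_a^{a'}g_+=0 .$$
The function $x\mapsto\int_x^{a'}g_-$ is increasing on $(-\infty,Y_-)$ and vanishes at $\Pi(a)$. Therefore $\Pi(a)<a$. ◁

**Proof of Theorem 3:** We prescribe the leader's speed by a switching rule.

*Step 1: Parameters.* Choose $u_-\in(f_-,u^\#)$ with $\Lambda':=-\psi(u_-,f_+)<\Lambda$, and take $u_+,\kappa,r$ from Lemma 3. Put
$$\chi=\tfrac14\min(v^*-u_-,\,u_+-v^*),$$
and fix $C_0\ge1$ with $|\Pi(a)|\le C_0(1+|a|)/4$ for all $a$.

We first choose $\varepsilon>0$ small and then $n$ large. Until the last paragraph of the proof, the constants $c,C$ and those in $O(\cdot)$ are independent of $\varepsilon$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed. All estimates are uniform over the initial state and over the cycles defined below.

Let $m$ be the largest integer with $R^m+1\le\varepsilon(n-1)$, and set
$$w=w_m,\qquad d=\frac{P(\alpha_m+\chi w)}{n-1},\qquad\delta=2R^{-4m},\qquad M=\sqrt{\varepsilon R^mw}.$$
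Then $\varepsilon/(2R)\le d\le\varepsilon$. By (iii), $M\to\infty$ and $n\sqrt\delta=o(w)$. Introduce
$$x_1=\frac{s_1-\alpha_m}w,\qquad x_2=\frac{s_2-\alpha_m}w,\qquad Z=x_1+x_2-1 .$$
Thus $s_j\in I_m$ means $x_j\in[0,1]$, and
$$w\dot x_2=v_1-v_2,\qquad w\dot Z=v_0-v_2. \tag{6.8}$$
At the steady state (2.3) we have $x_2=\chi$.

*Step 2: Compression and launch.* Start with $v_0=\bar v$, which lies in $(u_-,v^*)$ for small $\varepsilon$. By Lemma 2(a), at some time $t_0$,
$$U\le n^2\delta,\qquad|x_2-\chi|\le\varepsilon,\qquad\Delta_1\in[d/2,2d],\qquad y_1\in[2\bar y,\bar y/2].$$
From now on we work up to the first time $t_1>t_0$ at which $x_2\notin(0,1)$. Step 4 will show that $t_1=+\infty$. Before $t_1$, property (i) gives $|P_2-\bar P_2|\le\delta$. Lemma 2(b) and $v^*-\bar v=O(\varepsilon)$ then imply
$$\int_J|v_2-v^*|\,dt=O(\varepsilon w)\qquad\text{for intervals } J\subseteq[t_0,t_1)\text{ of length } O(w). \tag{6.9}$$

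At time $t_0$, the value of $\Delta_1$ places $s_1$ in the gap between $I_{m+1}$ and $I_m$. Set $v_0=u_+$ until $x_1=1$. As long as $s_1\ge s_1(t_0)$ and $y_1\in[3\bar y,0]$, we have $|\Delta_1|\le3\varepsilon$, so that $v_1=v^*+O(\varepsilon)$ and $\dot s_1\ge c$. The elapsed time is then $O(w)$ and $y_1$ changes by $o(1)$, so both conditions persist. By (6.8) and (6.9), $x_2=\chi+O(\varepsilon)$ throughout. We arrive at a state with
$$x_1=1,\qquad|Z-\chi|\le\chi/4,\qquad y_1=a\in[-C_0M,0]. \tag{6.10}$$

*Step 3: One cycle.* Suppose that (6.10) holds, and put $N=1+|a|$. Then $N^2\le C\varepsilon R^mw$. If $|a|\le M$, we call the cycle *pumping* and put $\hat u_\pm=u_\pm$. Otherwise we call it *damping* and put $\hat u_\pm=v^*$. Define
$$Y_\pm=\psi(\hat u_\pm,f_\pm),\qquad a'=T_{\hat u_+,f_+}(a),\qquad a''=T_{\hat u_-,f_-}(a').$$
Then $|a'|+|a''|\le CN$, and
$$Y_+-a\ge cN,\qquad a'\ge cN,\qquad a'-Y_-\ge cN,\qquad a''\le-cN. \tag{6.11}$$
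In a pumping cycle, (6.11) follows from $Y_+>Y_->0\ge a$, from $a'-Y_+\ge c(Y_+-a)$, and from Lemma 3. In a damping cycle it holds because $|a|>M\to\infty$. The cycle has four phases.

**Phase 1 (accelerating rebound).** Set $v_0=\hat u_+$. While $y_1$ is close to $a$, (6.11) gives $v_1\le\nu(y_1,f_+)\le\hat u_+-c$. Hence $s_1$ crosses the gap between $I_m$ and $I_{m-1}$ in time $O(R^{-2m})$. Since $|\dot y_1|\le CR^m$, it enters $I_{m-1}$ with $y_1=\tilde a=a+o(1)$.

Put $G=R^m-R^{m-1}$. While $s_1\in I_{m-1}$, we have $\Delta_1=-G+o(1)$ and $F(\Delta_1)=f_++o(1)$. Since $[f_-,f_+]\subset(0,1)$, formula (2.1) implies $1/q(v_1)\le C(1+|y_1|)$. As long as $\tilde a\le y_1\le a'+N$, it follows that
$$\frac{\mu|y_1|}{Gq(v_1)}\le \frac{CN^2}{G}=o(1),\qquad\text{so}\qquad \dot y_1=(1+o(1))\,G\,q(v_1)\ge \frac{cG}{N} .$$
These conditions can hold for a time of at most $CN^2/G=O(\varepsilon w)$. Because $|\dot s_1|<1$ and $w_{m-1}\ge cw$, the spacing cannot reach the right endpoint of $I_{m-1}$ if $\varepsilon$ is small.

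We use $y_1$ as the independent variable. By (6.1),
$$G\,\frac{ds_1}{dy_1}=-h_{\hat u_+,f_+}(y_1)+o(N).$$
Let $\bar h(y)$ be the mean of $h_{\hat u_+,f_+}$ over $[\tilde a,y]$. Integration gives
$$G\,(s_1-\alpha_{m-1})=-(y_1-\tilde a)\big(\bar h(y_1)+o(N)\big).$$
By Lemma 1, $\bar h$ increases with slope at least $c$. It vanishes at $T_{\hat u_+,f_+}(\tilde a)=a'+o(1)$. Hence $s_1$ returns to $\alpha_{m-1}$, and its first return occurs with $y_1=a'+o(N)$. This ends the phase, which lasts $O(\varepsilon w)$.

**Phase 2 (fast crossing).** Set $v_0=u_-$ until $Z=-\chi$, and $v_0=v^*$ afterwards. The phase ends when $x_1=0$.

Here $\Delta_1\le\delta$, so $F(\Delta_1)\ge v^*-o(1)$. As long as $y_1\ge a'/2$, we therefore have $v_1\ge v^*+c$ and $\dot s_1\le-c$. The gap is crossed in time $O(R^{-2m})$, and $|\Delta_1|\le\delta$ when $s_1\in I_m$. Hence the elapsed time is $O(w)$ and $\int|\Delta_1|\,dt=o(1)$. It follows that $y_1=a'+o(N)$ throughout. The phase lasts between $w$ and $Cw$.

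At its start, $Z\le5\chi/4+O(\varepsilon)$. By (6.8) and (6.9), using $v_0=u_-$ for time $w$ would decrease $Z$ by at least $4\chi-O(\varepsilon)$. Thus $Z$ reaches $-\chi$ before the phase ends. By (6.9) again, the phase ends with $Z=-\chi+O(\varepsilon)$.

**Phase 3 (braking rebound).** Set $v_0=\hat u_-$. By (6.11), $v_1\ge\nu(y_1,f_-)\ge\hat u_-+c$ while $s_1$ crosses the gap to $I_{m+1}$. This changes $y_1$ by $o(1)$. With $G'=R^{m+1}-R^m$, we have $\Delta_1=G'+o(1)$ while $s_1\in I_{m+1}$. The computation of Phase 1 now gives
$$\dot y_1=-(1+o(1))\,G'q(v_1),\qquad G'\,\frac{ds_1}{dy_1}=h_{\hat u_-,f_-}(y_1)+o(N).$$
The same integration shows that $s_1$ stays in $I_{m+1}$ and returns to its right endpoint after time $O(\varepsilon w)$, with $y_1=a''+o(N)$. This ends the phase.

**Phase 4 (slow crossing).** Set $v_0=u_+$ until $Z=\chi$, and $v_0=v^*$ afterwards. The phase ends when $x_1=1$.

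Now $\Delta_1\ge-\delta$ and $a''\le-cN$, so $v_1\le v^*-c$ and $\dot s_1\ge c$. As in Phase 2, $y_1=a''+o(N)$ throughout, and the phase lasts between $w$ and $Cw$. It starts with $Z=-\chi+O(\varepsilon)$, and $u_+-v^*\ge4\chi$. Hence $Z$ reaches $\chi$ before the phase ends, and its final value is $\chi+O(\varepsilon)$.

*Step 4: The cycle can be repeated forever.* A cycle starts with $x_2=Z\in[3\chi/4,5\chi/4]$. Phases 1 and 3 change $x_2$ by $O(\varepsilon)$. By (6.8) and (6.9), $x_2$ is increasing in Phase 2 up to an error $O(\varepsilon)$, and it ends at $1+Z=1-\chi+O(\varepsilon)$. In Phase 4 it is decreasing up to the same error, and it ends at $\chi+O(\varepsilon)$. If $t_1$ fell within Phase 2 or Phase 4, then $x_2(t_1)$ would be $1$ or $0$, respectively. To exclude this, note that in Phase 2 the value $Z=-\chi$ is reached within time $3w/5$. Until then $x_2\le5\chi/4+3/5+O(\varepsilon)<1$, since $\chi<1/8$. Afterwards $x_2=1+Z-x_1\le1-\chi+O(\varepsilon)$. Likewise, in Phase 4 we have $x_2\ge1-\chi-3/5-O(\varepsilon)>0$ before the switch and $x_2\ge Z=\chi+O(\varepsilon)$ after it. For small $\varepsilon$, the time $t_1$ is therefore not reached during the cycle.

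Let $a^+=a''+o(N)$ be the final value of $y_1$. It is negative. For large $n$, Lemma 3 gives
$$\begin{aligned}|a|+\tfrac\kappa2(1+|a|)&\le|a^+|\le C_0M&&\text{in a pumping cycle},\\ \tfrac r2|a|&\le|a^+|\le|a|&&\text{in a damping cycle}.\end{aligned}\tag{6.12}$$
Thus (6.10) holds again. Each cycle lasts at least $2w$, so the construction covers all $t\ge0$, and $t_1=+\infty$.

*Step 5: The input and the response.* The input is $y_0=\psi(v_0,F(-P_1))$. Since $v_0\ge u_-$, we always have $y_0\ge-\Lambda'$. Before $t_0$ we have $y_0\le0$. After $t_0$ we have $P_1\ge R^{m-1}-1$ and $v_0\le u_+$, so (6.6) gives $y_0\le\Lambda'+o(1)$. Hence $|y_0|\le\Lambda$ for large $n$.

By (6.12), all but finitely many cycles start with $|a|\ge rM/2$. Each such cycle lasts at most $Cw$. It has $y_1\ge cM$ during Phase 2 and $y_1\le-cM$ during Phase 4, and each of these phases lasts at least $w$.

Finally, with $\varepsilon$ fixed, $m-\log_Rn$ is bounded. By (iii), $M^2$ is at least a constant times $n\,w_{\lfloor\log_Rn\rfloor}$, and this quantity tends to infinity. This proves the density statement and shows that $A_n(\Lambda)\ge cM$. A linear $L^p$ gain would give $cM\le K\Lambda$ for all large $n$, which is impossible. ◁

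**Proof of Proposition 1:** Fix a large $m_0$, and put $P=-\Phi_0'$ on $[\sigma_{m_0},+\infty)$. For $m\ge m_0$, choose $P$ on $[\sigma_{m+1},\sigma_m]$ to be a $C^2$ function with $P'<0$ that agrees with $-\Phi_0'$ near both endpoints and satisfies
$$P(\sigma_{m+1}+R^{-2m})=R^m+R^{-4m}.$$
On this interval, both $P$ and $-\Phi_0'$ take values in $[R^m,R^{m+1}]$, so their ratio lies in $[R^{-1},R]$. Hence $\Phi(s)=\int_s^\lambda P$ tends to infinity at $L$ and is admissible. The intervals $I_m=[\sigma_{m+1}+R^{-2m},\sigma_m]$ satisfy (i)–(iii). ◁

**Proof of Corollary 1:** Under (4.2) we have $u^\#=v^*$ and $\Lambda^\#=\Lambda^*$. The threshold then follows from Theorems 2(a) and 3.

If $b$ is odd, $v^*\ge1/2$ and $B=\sup b<1-v^*$, then $f_\pm=v^*\pm B\in(0,1)$ and
$$\omega(f_-)\omega(f_+)=\frac{(v^*)^2-B^2}{(1-v^*)^2-B^2}\ge\omega(v^*)^2 .$$
Thus (4.2) holds.

For (4.3), apply Proposition 1 with $R=e$ and $-\Phi_0'(s)=(\lambda-s)_+^3\exp(1/(s-L))$. Here $1/(\sigma_m-L)=m-3\ln(\lambda-L)+o(1)$, so $m^2w_m\to1$. Theorem 3 gives the lower bound, and Theorem 1(a) gives the upper bound. ◁

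## 7. Concluding Remarks

The amplitude restriction in Proposition 6 of [7] can be relaxed to $\Lambda<\Lambda^*$ for every admissible controller. For saturation functions satisfying (4.2), no amplitude above $\Lambda^*$ works for all potentials, and the worst response can be of order $\sqrt n$ up to a logarithm. Three questions are not settled here.

* When (4.2) fails but $0<f_-$ and $f_+<1$, we locate the threshold for staircase potentials only in the interval $[\Lambda^*,\Lambda^\#]$.
* The lower estimate uses a staircase force and rapid switching. We do not know whether the linear gain is lost for an unperturbed inverse-power barrier, or for leaders with bounded acceleration.
* Theorem 1(b) suggests choosing $b$ so that the reference speed approaches both $0$ and $v_{\max}$ quickly. This bounds the response at every amplitude. Whether it also gives a linear $L^2$ gain above $\Lambda^*$ is open, and by Theorem 2(b) a proof could not rely on an estimate of the form (3.2).

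## References

[1] M. V. Deryabin and L. D. Pustyl'nikov, "Generalized Relativistic Billiards", *Regular and Chaotic Dynamics*, 8, 2003, 283–296.

[2] A. Farnam and A. Sarlette, "Towards a Comprehensive Impossibility Result for String Stability", arXiv:1804.04858.

[3] S. Feng, Y. Zhang, S. E. Li, Z. Cao, H. X. Liu and L. Li, "String Stability for Vehicular Platoon Control: Definitions and Analysis Methods", *Annual Reviews in Control*, 47, 2019, 81–97.

[4] E. Fermi, "On the Origin of the Cosmic Radiation", *Physical Review*, 75, 1949, 1169–1174.

[5] B. Jayawardhana, R. Ortega, E. García-Canseco and F. Castaños, "Passivity of Nonlinear Incremental Systems: Application to PI Stabilization of Nonlinear RLC Circuits", *Systems & Control Letters*, 56, 2007, 618–622.

[6] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Nonlinear Cruise Controllers with Bidirectional Sensing for a String of Vehicles", arXiv:2501.08227.

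[7] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Sufficient Conditions for String Stability", arXiv:2511.08027.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd edition, Prentice Hall, 2002.

[9] J. Ploeg, N. van de Wouw and H. Nijmeijer, "$L_p$ String Stability of Cascaded Systems: Application to Vehicle Platooning", *IEEE Transactions on Control Systems Technology*, 22, 2014, 786–793.

[10] L. D. Pustyl'nikov, "New Mechanism of Particle Acceleration and Relativistic Analog of the Fermi–Ulam Model", *Theoretical and Mathematical Physics*, 77, 1988, 1110–1115.

[11] P. Seiler, A. Pant and K. Hedrick, "Disturbance Propagation in Vehicle Strings", *IEEE Transactions on Automatic Control*, 49, 2004, 1835–1842.

[12] D. Swaroop and J. K. Hedrick, "String Stability of Interconnected Systems", *IEEE Transactions on Automatic Control*, 41, 1996, 349–357.

[13] D. Theodosis, A. Samii and N. Bekiaris-Liberis, "A Nonlinear CTH-Based Adaptive Cruise Controller With Safety and String Stability Guarantees", arXiv:2607.24228.

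[14] S. Ulam, "On Some Statistical Properties of Dynamical Systems", *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 3, 1961, 315–320.
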